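# On Linearly Constrained Minimum Variance Beamforming with Multiple Sources: A Short Proof and a Corrected Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearly constrained minimum variance beamforming estimates the covariance of a neuronal source from magnetoencephalography (MEG) data. Zhang and Liu (2015) described this estimator as the number $n$ of sensors grows. They assumed white noise, a fixed number of uncorrelated sources with nonsingular covariances, and a stability condition on the lead fields. Their proof carries four coupled expansions through an induction on the sources. We identify their coefficients as least squares quantities and replace the expansions by one exact formula for the inverse sensor covariance. The theorem is false as printed: a sign, the order of a matrix product, the choice of an eigenvalue and a remainder term need correction. We give a counterexample for each, prove the corrected theorem, and determine when the printed rates hold under the corrected stability condition. We also give a short proof for a covariance estimated by thresholding from $J$ time points. Under the original tail and mixing conditions, it relaxes the requirement $n^2\sqrt{\log(n)/J}\to0$ to $n\sqrt{\log(n)/J}\to0$.

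**Keywords:** MEG neuroimaging, vector-beamforming, least squares, Schur complement, covariance thresholding

## 1. Introduction

In an MEG experiment, $n$ sensors outside the head record the magnetic field produced by neuronal currents. If $q$ sources at unknown locations $r_1,\dots,r_q$ are active, the recordings are modeled as

$$
\mathbf Y(t)=\sum_{k=1}^q H_k\mathbf m_k(t)+\varepsilon(t),\qquad t=t_1,\dots,t_J. \tag{1.1}
$$

Here $H_k$ is the $n\times3$ lead field matrix of $r_k$, the moment $\mathbf m_k(t)$ has covariance $\Sigma_k$, and $\varepsilon(t)$ is sensor noise. Linearly constrained minimum variance beamforming (Capon, 1969; Van Veen et al., 1997) examines one candidate location $r_x$ at a time, using its known lead field $H_x$.

- **Projection step.** Among the $n\times 3$ filters with $W^TH_x=I_3$, take the one whose output has the least variance. Its output covariance estimates the source covariance at $r_x$.
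- **Mapping step.** Divide the trace of this estimate by the value expected from noise alone, and display the ratio over the brain.

An account of the classical theory is given by Sekihara and Nagarajan (2008). Zhang et al. (2014) combined beamforming with the covariance thresholding of Bickel and Levina (2008), and Zhang and Oftadeh (2021) applied beamforming to variable selection. Our subject is the main result of Zhang and Liu (2015), their Theorem 1, together with its sample version, their Theorem 6. It makes three assertions. A source that cannot be separated from the others is overestimated. Separated sources are estimated consistently, with an explicit leading bias. At a location away from the sources, the estimate has an explicit two-term expansion.

The only proof we know is the original one. It adds the sources one at a time and updates four coupled asymptotic expansions at each step, which requires two auxiliary families of coefficients. The sample version also uses a Bernstein inequality for dependent sequences (Merlevède et al., 2011) and a case analysis of the thresholded entries.

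The purpose of this paper is to give a shorter proof. We regress $H_x$ on the lead fields of all the sources at once. This expresses $H_x^TC^{-1}H_x$, where $C$ is the sensor covariance, exactly as a residual term plus a fitted term. The three assertions then follow from a matrix inequality, a Schur complement and a resolvent identity. The only recursion left is Gram–Schmidt orthogonalization, which translates the coefficients in the statement and bounds them. The sample version follows from monotonicity and a variance bound.

The exact formula also shows that the published statement cannot be proved verbatim, because it is false in four respects. We list the corrections in Remark 2 and show by example that each is needed. Proposition 3 shows that, under the corrected stability condition, our theorem returns the published rates whenever they are valid.

The tools are classical. Lemma 7 below is the Gauss–Markov theorem. The bias identity in it appears for scalar sources in Ollila et al. (2025, equation (18)), and multi-source forms are used in MEG (Moiseev et al., 2011). Splitting an inverse covariance along the signal space is familiar from random coefficient regression (Rao, 1965) and from analyses of Capon's method at high signal-to-noise ratio (Stoica et al., 1995). The link between sweeping and regression is explained by Goodnight (1979). What we add is the closed form of the coefficients $b$ and $c$ of Zhang and Liu, the resulting proof, the corrections and the weaker sampling requirement.

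Section 2 defines the estimator and Section 3 states the results. The counterexamples are in Section 4, a discussion is in Section 5, and the proofs are in Section 6. We write $\|\cdot\|$ for the operator norm and $\lambda_{\min}$ for the smallest eigenvalue. For symmetric matrices, $M\le M'$ means that $M'-M$ is positive semidefinite. The symbols $O$ and $O_p$ refer to the operator norm.

## 2. Methodology

For a positive definite $n\times n$ matrix $M$, put

$$
\Phi_x(M)=\left(H_x^TM^{-1}H_x\right)^{-1}.
$$

When $C$ is known, the projection step returns $\Phi_x(C)$. Otherwise we form the sample covariance and its thresholded version,

$$
\hat C=(\hat c_{il})=\frac1J\sum_{j=1}^J\mathbf Y(t_j)\mathbf Y(t_j)^T-\bar{\mathbf Y}\bar{\mathbf Y}^T,\qquad
\hat C(\tau_{nJ})=\big(\hat c_{il}\,I(|\hat c_{il}|\ge\tau_{nJ})\big),
$$

where $\bar{\mathbf Y}$ is the sample mean. The estimated source covariance is then $\hat\Sigma_x=\Phi_x(\hat C(\tau_{nJ}))$, and the estimated power is its trace. We set $\Sigma_x=0$ when $r_x$ is not a source location.

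## 3. Theory

We work in the setting of Zhang and Liu (2015). Write $H=(H_1,\dots,H_q)$ and $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_q)$.

**(A1)** The processes $\mathbf m_1,\dots,\mathbf m_q,\varepsilon$ are stationary, centered and mutually uncorrelated, and $\varepsilon(t)$ has covariance $\sigma_0^2I_n$. The numbers $q$ and $\sigma_0^2>0$ are fixed, and $\Sigma$ and $\Sigma^{-1}$ are $O(1)$.

**(A2)** Every location satisfies $H_x^TH_x=nI_3$, and $H$ has full column rank.

The invertibility of $\Sigma$ and the rank condition are implicit in the original paper, whose coefficients are undefined without them. By (A1),

$$
C=H\Sigma H^T+\sigma_0^2I_n .
$$

### 3.1 Analysis with a known sensor covariance

We first recall the coefficients of Zhang and Liu, starting their recursions one step earlier. Let $a_{yx|0}=H_y^TH_x/(n\sigma_0^2)$ and $b_{yx|0}=0$. For $1\le k\le q$, let

$$
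\begin{aligned}
g_{kx}&=a_{kk|k-1}^{-1}\,a_{kx|k-1},\\
a_{yx|k}&=a_{yx|k-1}-a_{yk|k-1}\,g_{kx},\\
b_{yx|k}&=b_{yx|k-1}-b_{yk|k-1}\,g_{kx}-g_{ky}^T\,b_{kx|k-1}+g_{ky}^T\left(\Sigma_k^{-1}+b_{kk|k-1}\right)g_{kx}.
\end{aligned}
$$

Their recursion for $c$ sums to

$$
c_{jj|q}=-\Sigma_j^{-1}a_{jj|j-1}^{-1}\Sigma_j^{-1}-\sum_{k=j+1}^q b_{jk|k-1}\,a_{kk|k-1}^{-1}\,b_{jk|k-1}^T. \tag{3.1}
$$

Stability is measured by $d_{x|q}=\max_{1\le k\le q}\|g_{kx}\|$, and separation by

$$
a_{nq}=n\min_{1\le k\le q}\|a_{kk|k-1}\|,\qquad
\lambda_n=n\min_{1\le k\le q}\lambda_{\min}(a_{kk|k-1}),\qquad
\mu_x=n\lambda_{\min}(a_{xx|q}).
$$

Including $k=1$ is harmless, since $\|g_{1x}\|\le1$ and $a_{kk|k-1}\le a_{11|0}=\sigma_0^{-2}I_3$.

**Theorem 1** *Assume (A1), (A2) and the stability condition $\max_{1\le k\le q}d_{k|q}=O(1)$.*

*(1) If $a_{nq}=O(1)$, let $k$ be any index, possibly depending on $n$, with $n\|a_{kk|k-1}\|=O(1)$. Then there is a constant $\gamma>0$ such that*

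$$
\Phi_k(C)\ge\Sigma_k+\gamma I_3 .
$$

*(2) For $1\le j\le q$, we have $\Sigma_jc_{jj|q}\Sigma_j/n=O(\lambda_n^{-1})$ and*

$$
\Phi_j(C)=\Sigma_j-\frac1n\Sigma_jc_{jj|q}\Sigma_j+O(\lambda_n^{-2}).
$$

*(3) If $r_x\notin\{r_1,\dots,r_q\}$, $\mu_x>0$ and $d_{x|q}=O(1)$, then $b_{xx|q}=O(1)$ and*

$$
\Phi_x(C)=\frac1na_{xx|q}^{-1}-\frac1{n^2}a_{xx|q}^{-1}b_{xx|q}a_{xx|q}^{-1}+O\left(\mu_x^{-2}\lambda_n^{-1}+\mu_x^{-3}\right).
$$

The index $k_m+1$ of Zhang and Liu is the first fixed $k$ admissible in part (1). Parts (2) and (3) become asymptotic expansions when $\lambda_n$ and $\mu_x$ diverge. Taking traces gives the corresponding statements for the source powers.

**Remark 2** The published statement differs from Theorem 1 in four respects.

(a) It has a plus sign before $\Sigma_jc_{jj|q}\Sigma_j/n$. Its proof arrives at the minus sign for $j<q$.

(b) It defines $d_{x|q}$ through $a_{kx|k-1}a_{kk|k-1}^{-1}$, whereas the product that occurs in the recursions is $g_{kx}$. The two stability conditions are equivalent when the matrices $a_{kk|k-1}$ have bounded condition numbers.

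(c) It states parts (2) and (3) through the largest eigenvalues, using $a_{nq}$ and $\|na_{xx|q}\|$. Its proof treats $(na_{kk|k-1})^{-1}$ as $O(a_{nq}^{-1})$, which is a condition on the smallest eigenvalues.

(d) It gives the remainder in part (3) as $O(a_{nq}^{-3})$, however close $r_x$ is to a source.

The next result shows that nothing true is lost through the changes (c) and (d).

**Proposition 3** *Assume the conditions of Theorem 1, and let $a_{nq}\to\infty$.*

*(i) Part (2) holds with $a_{nq}$ in place of $\lambda_n$ if and only if $a_{nq}=O(\lambda_n)$.*

*(ii) Suppose that $a_{nq}=O(\lambda_n)$ and that $r_x$ is as in part (3). The remainder there is $O(a_{nq}^{-3})$ if and only if $a_{nq}=O(\mu_x)$.*

**Remark 4** Let $N=\sigma_0^2(H^TH)^{-1}$, with $3\times3$ diagonal blocks $N_{jj}$. Under (A1) and (A2) alone, the proof gives

$$
-\tfrac1n\Sigma_jc_{jj|q}\Sigma_j=N_{jj},\qquad \|\Phi_j(C)-\Sigma_j-N_{jj}\|\le\|\Sigma^{-1}\|\,\|N\|^2 .
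$$

The leading bias is therefore the noise covariance of the least squares estimate of $\mathbf m_j(t)$. Moreover $\|N\|\le\sum_j\|N_{jj}\|$. Hence, whenever the published bound $\Sigma_jc_{jj|q}\Sigma_j/n=O(a_{nq}^{-1})$ holds for all $j$, the published remainder $O(a_{nq}^{-2})$ follows, with the corrected sign and without any stability condition.

### 3.2 Analysis with an estimated sensor covariance

The two remaining conditions are also those of Zhang and Liu. Their positive constants do not depend on $n$ or $J$.

**(A3)** For all $i$, $t$ and $u>0$, we have $P(|Y_i(t)|>u)\le\exp(1-\tau_1u^{\kappa_1})$.

**(A4)** The strong mixing coefficients of the sequence $(\mathbf Y(t_j))_j$ satisfy $\alpha(k)\le\exp(-\tau_2k^{\kappa_2})$.

**Theorem 5** *Assume (A1)–(A4). Let $n,J\to\infty$ with $0\le\tau_{nJ}=O(\sqrt{\log(n)/J})$ and $\epsilon_{nJ}:=n\sqrt{\log(n)/J}\to0$. Then*

$$
\delta:=\|\hat C(\tau_{nJ})-C\|/\sigma_0^2=O_p(\epsilon_{nJ}).
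$$

*On the event $\delta<1$, the matrix $\hat C(\tau_{nJ})$ is positive definite, and at every location*

$$
(1-\delta)\left(\Phi_x(C)-\Sigma_x\right)\le\hat\Sigma_x-\Sigma_x\le(1+\delta)\left(\Phi_x(C)-\Sigma_x\right). \tag{3.2}
$$

*In particular, under the stability condition and the hypotheses of the corresponding parts of Theorem 1:*

*(1) $\hat\Sigma_k\ge\Sigma_k+(\gamma/2)I_3$ with probability tending to one;*

*(2) $\hat\Sigma_j=\Sigma_j-\frac1n\Sigma_jc_{jj|q}\Sigma_j+O_p(\lambda_n^{-2}+\epsilon_{nJ}\lambda_n^{-1})$;*

*(3) $\hat\Sigma_x=\frac1na_{xx|q}^{-1}-\frac1{n^2}a_{xx|q}^{-1}b_{xx|q}a_{xx|q}^{-1}+O_p(\mu_x^{-2}\lambda_n^{-1}+\mu_x^{-3}+\epsilon_{nJ}\mu_x^{-1})$.*

**Remark 6** Theorem 6 of Zhang and Liu assumes $n\epsilon_{nJ}\to0$ and has sampling error $O_p(n\epsilon_{nJ})$. Theorem 5 thus contains it, subject to the corrections in Remark 2. Taking traces gives their Corollary 7 with the same corrections.

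## 4. Examples

Throughout this section $\sigma_0=1$ and $\Sigma_k=I_3$. The vectors $e_1,\dots,e_9\in\mathbb R^n$ are orthogonal with squared length $n$, and $H_1=(e_1,e_2,e_3)$. Each example satisfies the stability condition as published. The examples are not used in the proofs of the theorems.

**Example 1 (the sign and the remainder).** Let $q=2$ and $H_2=(e_4,e_5,e_6)$. Then $a_{nq}=\lambda_n=n$, $c_{jj|2}=-I_3$ and $\Phi_j(C)=(1+1/n)I_3$. The published formula gives $(1-1/n)I_3+O(n^{-2})$.

Next let $H_x=\sqrt{1-\theta}\,H_1+\sqrt\theta\,(e_7,e_8,e_9)$ with $\theta=n^{-1/2}$. Then $na_{xx|2}=\sqrt n\,I_3$, $b_{xx|2}=(1-\theta)I_3$, $g_{2x}=0$ and

$$
\Phi_x(C)=\left(\sqrt n+\frac{(1-\theta)n}{n+1}\right)^{-1}I_3 .
$$

The remainder in part (3) is $n^{-3/2}(1+o(1))I_3$, which is not $O(n^{-3})$.

**Example 2 (the eigenvalue).** Let $q=2$ and $H_2=(\sqrt{1-\theta}\,e_1+\sqrt\theta\,e_4,\ e_5,\ e_6)$ with $\theta=1/n$. Then $na_{22|1}=\operatorname{diag}(1,n,n)$, so $a_{nq}=n$ and the published theorem asserts that $\Phi_2(C)\to I_3$. However, Lemma 7 gives

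$$
\Phi_2(C)=I_3+\Phi_2(H_1H_1^T+I_n)=I_3+\operatorname{diag}\left(\frac{n+1}{2n},\frac1n,\frac1n\right)\longrightarrow\operatorname{diag}\left(\frac32,1,1\right).
$$

**Example 3 (the order of the product).** Let $q=3$. Take $H_2$ as in Example 2 but with $\theta=n^{-1/2}$, and let

$$
H_3=\sqrt{1-\eta}\,(e_2,e_4,e_3)+\sqrt\eta\,(e_7,e_8,e_9).
$$

Then $a_{22|1}=\operatorname{diag}(\theta,1,1)$ and $a_{33|2}=\eta I_3$. The only nonzero entry of $a_{23|1}$ is $\sqrt{\theta(1-\eta)}$, in position $(1,2)$. Thus $\|a_{23|1}a_{22|1}^{-1}\|\le1$, whereas $\|g_{23}\|^2=(1-\eta)/\theta$.

For $\eta=1/n$, the published part (1) applies to $r_3$. But $W=(e_2,e_4,e_3)/\sqrt{n(n-1)}$ satisfies $W^TH_3=I_3$, and the $(2,2)$ entry of $W^TCW$ is $1+(n\theta+1)/(n-1)$. By Lemma 7, the $(2,2)$ entry of $\Phi_3(C)-\Sigma_3$ tends to zero, so that part fails.

For $\eta=\theta$, we have $a_{nq}=\lambda_n=\sqrt n$. Since $b_{23|2}=g_{23}$, formula (3.1) gives $\|c_{22|3}/n\|\ge1-\theta$. So the published bound in part (2) fails as well.

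These examples carry over to the sample version. Choose the $e_i$ with bounded entries, take independent Gaussian observations with $J=n^{11}$, and apply (3.2).

## 5. Discussion and Conclusion

The expansions of Zhang and Liu are the first terms of an exact regression formula. The coefficient $a$ is a residual cross-product, $b$ is a weighted cross-product of regression coefficients, and $c$ is a rescaled block of the inverse Gram matrix. The stability condition serves only to keep the regression coefficients bounded.

In the sample version, (3.2) shows that estimating $C$ changes the bias by a small relative amount, simultaneously at all locations. The proof uses (A3) and (A4) only through bounded eighth moments and the summability of $\alpha(k)^{1/2}$. It applies to any symmetric thresholding rule that moves each entry by $O_p(\sqrt{\log(n)/J})$. We do not claim that the condition $\epsilon_{nJ}\to0$ is necessary. As in the original theorems, correlated sources, singular source covariances and growing $q$ are not covered.

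## 6. Proofs

The proof of Theorem 1 rests on three lemmas.

**Lemma 7** *Let $M$ be positive definite. Then $\Phi_x(M)\le W^TMW$ whenever $W^TH_x=I_3$, with equality for one such $W$. Consequently $\Phi_x$ is increasing, $\Phi_x(sM)=s\Phi_x(M)$ for $s>0$, and*

$$
\Phi_x(M+H_x\Gamma H_x^T)=\Phi_x(M)+\Gamma\qquad\text{for }\Gamma\ge0 .
$$

**Proof** The matrix $W_0=M^{-1}H_x\Phi_x(M)$ satisfies the constraint. Any $W$ that satisfies it has

$$
W^TMW=\Phi_x(M)+(W-W_0)^TM(W-W_0).
$$

The consequences follow by comparing minima. For the last one, note that adding $H_x\Gamma H_x^T$ to $M$ adds $\Gamma$ to every $W^TMW$. ∎

Let $P_k$ be the orthogonal projection onto the column space of $(H_1,\dots,H_k)$, with $P_0=0$. Define the $3q\times3$ matrix of regression coefficients $B_{x|k}$ by

$$
HB_{x|k}=P_kH_x .
$$

It is unique by (A2), and its $3\times3$ blocks after the $k$th are zero. If $E_j$ denotes the $j$th block column of $I_{3q}$, then $B_{j|k}=E_j$ for $j\le k$. Recall that $N=\sigma_0^2(H^TH)^{-1}$.

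**Lemma 8** *Under (A1) and (A2),*

$$
na_{yx|k}=\sigma_0^{-2}H_y^T(I_n-P_k)H_x,\qquad
b_{yx|k}=B_{y|k}^T\Sigma^{-1}B_{x|k},\qquad
-\tfrac1n\Sigma_jc_{jj|q}\Sigma_j=N_{jj}.
$$

*Under the stability condition, $N=O(\lambda_n^{-1})$, and $B_{x|k}=O(1)$ for every location with $d_{x|q}=O(1)$.*

**Proof** Put $V_k=E_k-B_{k|k-1}$ and $R_k=HV_k=(I_n-P_{k-1})H_k$. The blocks $R_k$ have rank three and are mutually orthogonal, and

$$
P_k=P_{k-1}+R_k(R_k^TR_k)^{-1}R_k^T. \tag{6.1}
$$

We have $R_k^TH_x=H_k^T(I_n-P_{k-1})H_x$ and $R_k^TR_k=R_k^TH_k$. So (6.1) shows that $H_y^T(I_n-P_k)H_x/(n\sigma_0^2)$ obeys the recursion for $a_{yx|k}$. The initial values agree, which proves the first identity. It follows that $g_{kx}=(R_k^TR_k)^{-1}R_k^TH_x$, and applying (6.1) to $H_x$ gives

$$
B_{x|k}=B_{x|k-1}+V_kg_{kx}. \tag{6.2}
$$

The second identity is trivial for $k=0$. Assume it for $k-1$. Since $\Sigma$ is block diagonal, $E_k^T\Sigma^{-1}B_{x|k-1}=0$, and therefore

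$$
V_k^T\Sigma^{-1}B_{x|k-1}=-b_{kx|k-1},\qquad V_k^T\Sigma^{-1}V_k=\Sigma_k^{-1}+b_{kk|k-1}.
$$

Substituting (6.2) into $B_{y|k}^T\Sigma^{-1}B_{x|k}$ now produces the four terms that define $b_{yx|k}$.

For the third identity, $V=(V_1,\dots,V_q)$ is unit upper triangular, and $V^TH^THV$ is block diagonal with blocks $R_k^TR_k=n\sigma_0^2a_{kk|k-1}$. Inverting,

$$
N=\frac1n\sum_{k=1}^qV_k\,a_{kk|k-1}^{-1}V_k^T. \tag{6.3}
$$

The $j$th block of $V_k$ is $0$ for $k<j$ and $I_3$ for $k=j$. For $k>j$ it is $-E_j^TB_{k|k-1}=-\Sigma_jb_{jk|k-1}$, by the second identity. Comparing the $(j,j)$ block of (6.3) with (3.1) proves the claim.

Finally, let $d$ and $m_k$ be the maxima of $d_{y|q}$ and $\|B_{y|k}\|$ over $y\in\{1,\dots,q,x\}$. Then $m_0=0$ and $\|V_k\|\le1+m_{k-1}$, so (6.2) gives $1+m_k\le(1+d)(1+m_{k-1})$. Hence $\|B_{x|k}\|$ and $\|V_k\|$ are at most $(1+d)^q$. Taking $r_x$ to be a source and using (6.3), we obtain $N=O(\lambda_n^{-1})$. ∎

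**Lemma 9** *Under (A1) and (A2), every location satisfies*

$$
H_x^TC^{-1}H_x=na_{xx|q}+G_x,\qquad\text{where}\quad G_x:=B_{x|q}^T(\Sigma+N)^{-1}B_{x|q}\le b_{xx|q}. \tag{6.4}
$$

**Proof** Since $\sigma_0^2P_q=HNH^T$, we can write $C=H(\Sigma+N)H^T+\sigma_0^2(I_n-P_q)$. Let $H^+=(H^TH)^{-1}H^T$. Using $H^+H=I_{3q}$, $HH^+=P_q$ and $(I_n-P_q)H=0$, multiplication shows that

$$
C^{-1}=(H^+)^T(\Sigma+N)^{-1}H^++\sigma_0^{-2}(I_n-P_q).
$$

Now use $H^+H_x=B_{x|q}$, Lemma 8 and $(\Sigma+N)^{-1}\le\Sigma^{-1}$. ∎

**Proof of Theorem 1.** (1) Let $C'=\sum_{i<k}H_i\Sigma_iH_i^T+\sigma_0^2I_n$. Lemma 9, applied to the first $k-1$ sources, gives

$$
H_k^TC'^{-1}H_k\le na_{kk|k-1}+b_{kk|k-1}.
$$

(For $k=1$ this is immediate.) By the hypothesis and Lemma 8, the right side is at most $\gamma^{-1}I_3$ for some constant $\gamma>0$. Since $C\ge C'+H_k\Sigma_kH_k^T$, Lemma 7 yields

$$
\Phi_k(C)\ge\Sigma_k+\Phi_k(C')\ge\Sigma_k+\gamma I_3 .
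$$

(2) At a source, $a_{jj|q}=0$ and $B_{j|q}=E_j$. By (6.4), $H_j^TC^{-1}H_j$ is the $(j,j)$ block of $(\Sigma+N)^{-1}$, so its inverse is a Schur complement. Let $*$ denote the blocks other than $j$. Since $\Sigma_{j*}=0$,

$$
\Phi_j(C)=\Sigma_j+N_{jj}-N_{j*}(\Sigma_{**}+N_{**})^{-1}N_{*j}. \tag{6.5}
$$

The last term, which is absent if $q=1$, has norm at most $\|\Sigma^{-1}\|\|N\|^2$. Lemma 8 identifies $N_{jj}$ and gives $N=O(\lambda_n^{-1})$.

(3) Write $A=na_{xx|q}$, $G=G_x$, $b=b_{xx|q}$ and $B=B_{x|q}$. By Lemma 8, the matrices $B$, $b$ and $G$ are $O(1)$, and

$$
b-G=B^T\Sigma^{-1}N(\Sigma+N)^{-1}B=O(\lambda_n^{-1}).
$$

By (6.4), $\Phi_x(C)=(A+G)^{-1}$. Substituting $(A+G)^{-1}=A^{-1}-(A+G)^{-1}GA^{-1}$ into the right side of $(A+G)^{-1}=A^{-1}-A^{-1}G(A+G)^{-1}$, we find

$$
\Phi_x(C)-A^{-1}+A^{-1}bA^{-1}=A^{-1}\left\{(b-G)+G(A+G)^{-1}G\right\}A^{-1}. \tag{6.6}
$$

As $\|(A+G)^{-1}\|\le\|A^{-1}\|=\mu_x^{-1}$, the right side is $O(\mu_x^{-2}\lambda_n^{-1}+\mu_x^{-3})$. ∎

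**Proof of Proposition 3.** Both sufficiency statements follow from Theorem 1. For necessity in (i), formula (3.1) gives $N_{jj}\ge(na_{jj|j-1})^{-1}$. Hence $\max_j\|N_{jj}\|\ge\lambda_n^{-1}$, and the bound $N_{jj}=O(a_{nq}^{-1})$ for all $j$ forces $a_{nq}=O(\lambda_n)$.

For necessity in (ii), suppose that $\mu_x/a_{nq}\to0$ along a subsequence. There $\mu_x=o(n)$, because $a_{nq}\le n/\sigma_0^2$. Keep the notation of (6.6), and let $u$ be a unit eigenvector of $A$ for $\mu_x$. Splitting $H_xu$ by $P_q$ and using $\|H\|^2\le qn$,

$$
n=\|H_xu\|^2=\sigma_0^2\mu_x+\|HBu\|^2\le o(n)+qn\|Bu\|^2 .
$$

Since $\Sigma+N=O(1)$, the number $s=u^TGu$ is eventually at least some constant $s_0>0$. Let $\Delta$ be the left side of (6.6). From $u^T(A+G)^{-1}u\ge(\mu_x+s)^{-1}$ and $b\ge G$, we get

$$
u^T\Delta u\ge\frac1{\mu_x+s}-\frac1{\mu_x}+\frac s{\mu_x^2}=\frac{s^2}{\mu_x^2(\mu_x+s)}\ge\frac{s_0^2}{\mu_x^2(\mu_x+s_0)} .
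$$

Thus $a_{nq}^3\|\Delta\|\to\infty$ along the subsequence. ∎

**Proof of Theorem 5.** We use the covariance inequality of Davydov (1968), in the form given by Hall and Heyde (1980, Corollary A.2). If $U$ and $U'$ have finite fourth moments and are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then

$$
|\operatorname{cov}(U,U')|\le8\,\alpha^{1/2}(\mathbb EU^4)^{1/4}(\mathbb EU'^4)^{1/4}.
$$

Let $U_j$ be either $Y_i(t_j)$ or $Y_i(t_j)Y_l(t_j)$. By (A3), the fourth moments of $U_j$ are uniformly bounded. By (A4), $\sum_k\alpha(k)^{1/2}$ is bounded. Hence $\operatorname{var}(J^{-1}\sum_jU_j)=O(1/J)$, uniformly in $i$ and $l$. Summing over the entries, with $\|\cdot\|_F$ the Frobenius norm,

$$
\mathbb E\Big\|\frac1J\sum_j\mathbf Y(t_j)\mathbf Y(t_j)^T-C\Big\|_F^2=O(n^2/J),\qquad \mathbb E\|\bar{\mathbf Y}\|^2=O(n/J).
$$

Markov's inequality gives $\hat C-C=O_p(n/\sqrt J)$. Thresholding moves each entry by at most $\tau_{nJ}$, so $\|\hat C(\tau_{nJ})-\hat C\|\le n\tau_{nJ}$. Therefore $\delta=O_p(\epsilon_{nJ})$.

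Now let $\delta<1$ and fix any location. Put

$$
M=C-H_x\Sigma_xH_x^T,\qquad \hat M=\hat C(\tau_{nJ})-H_x\Sigma_xH_x^T .
$$

Since $M\ge\sigma_0^2I_n$ and $\|\hat M-M\|=\delta\sigma_0^2$, we have

$$
(1-\delta)M\le\hat M\le(1+\delta)M .
$$

In particular, $\hat M$ and $\hat C(\tau_{nJ})$ are positive definite. Apply $\Phi_x$ to these inequalities. By Lemma 7, $\Phi_x(M)=\Phi_x(C)-\Sigma_x$ and $\Phi_x(\hat M)=\hat\Sigma_x-\Sigma_x$, which proves (3.2).

Part (1) follows from the lower bound in (3.2), since $P(\delta\le1/2)\to1$. For the other parts, (3.2) gives

$$
\|\hat\Sigma_x-\Phi_x(C)\|\le\delta\,\|\Phi_x(C)-\Sigma_x\| .
$$

At a source $r_j$, the last norm is at most $\|N_{jj}\|=O(\lambda_n^{-1})$, by (6.5) and $\Phi_j(C)\ge\Sigma_j$. At any other location it is at most $\mu_x^{-1}$, by (6.4). Combining these bounds with Theorem 1 proves parts (2) and (3). ∎

## References

P. J. Bickel and E. Levina. Covariance regularization by thresholding. *The Annals of Statistics*, 36(6):2577–2604, 2008.

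J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proceedings of the IEEE*, 57(8):1408–1418, 1969.

Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13(4):691–696, 1968.

J. H. Goodnight. A tutorial on the sweep operator. *The American Statistician*, 33(3):149–158, 1979.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

F. Merlevède, M. Peligrad, and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields*, 151(3–4):435–474, 2011.

A. Moiseev, J. M. Gaspar, J. A. Schneider, and A. T. Herdman. Application of multi-source minimum variance beamformers for reconstruction of correlated neural activity. *NeuroImage*, 58(2):481–496, 2011.

E. Ollila, X. Mestre, and E. Raninen. Beamforming design for minimizing the signal power estimation error. arXiv:2506.16767, 2025.

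C. R. Rao. The theory of least squares when the parameters are stochastic and its application to the analysis of growth curves. *Biometrika*, 52:447–458, 1965.

K. Sekihara and S. S. Nagarajan. *Adaptive Spatial Filters for Electromagnetic Brain Imaging*. Springer, 2008.

P. Stoica, P. Händel, and T. Söderström. Study of Capon method for array signal processing. *Circuits, Systems and Signal Processing*, 14(6):749–770, 1995.

B. D. Van Veen, W. Van Drongelen, M. Yuchtman, and A. Suzuki. Localization of brain electrical activity via linearly constrained minimum variance spatial filtering. *IEEE Transactions on Biomedical Engineering*, 44(9):867–880, 1997.

J. Zhang and C. Liu. On linearly constrained minimum variance beamforming. *Journal of Machine Learning Research*, 16:2099–2145, 2015.

J. Zhang, C. Liu, and G. Green. Source localization with MEG data: A beamforming approach based on covariance thresholding. *Biometrics*, 70(1):121–131, 2014.

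J. Zhang and E. Oftadeh. Multivariate variable selection by means of null-beamforming. *Electronic Journal of Statistics*, 15(1), 2021. doi:10.1214/21-EJS1859.
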